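# Mirror Descent with Optimal Confidence for Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-stochastic mirror descent underlies the convergence theory of Li et al. (2021) for gradient-based architecture search. On a $\gamma$-relatively-weakly-convex objective with initial value $F$ and gradient second moment $G^2$, it needs $O(\gamma FG^2/\varepsilon^2)$ gradients to make Bregman stationarity at most $\varepsilon$ in expectation. We determine the budget needed to return one point that is $\varepsilon$-stationary with probability $1-\delta$. Under the same assumptions, and in any Bregman geometry,
$$O\left(\frac{\gamma FG^2}{\varepsilon^2}+\frac{G^2}{\varepsilon}\,\log\frac1\delta\,\log^2\frac{\gamma F}{\varepsilon}\right)$$
gradients suffice. For small $\varepsilon$ and $\gamma F\le G^2$ we prove a matching lower bound, including the squared logarithm. It holds for all randomized algorithms, even on smooth unconstrained Euclidean problems. The squared logarithm disappears if only the expected number of gradients is limited. Both results extend to gradients of infinite variance.

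## 1 Introduction

Weight-sharing methods for neural architecture search train network weights together with architecture parameters that lie in a product of simplices. Li et al. (2021) proposed GAEA, which updates the former by SGD and the latter by exponentiated gradient. They showed that a randomly chosen iterate is nearly stationary in expectation.

A search, however, is run a few times at most and must hand over one answer. Guaranteeing that answer with probability $1-\delta$ through Markov's inequality multiplies their budget by $\delta^{-2}$. Checking candidates is also difficult, because their stationarity measure involves a proximal point that cannot be observed and a divergence that has no triangle inequality. We find the optimal cost of such a guarantee. Our contributions are the following:

1. Under the assumptions of Li et al., we give a mirror descent method that returns a single $\varepsilon$-stationary point. With a constant multiple of their budget it fails with probability $\exp(-\Omega(N/\log^2N))$, where $N=\gamma F/\varepsilon$. It uses no function values, and its cost does not depend on the dimension.
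2. We weaken their second-moment condition to a $p$-th moment condition, for any $p\in(1,2]$.
3. We prove that the joint dependence on $\varepsilon$, $\delta$, $\gamma$, $F$ and the noise level is optimal. In particular, a factor $\log^2N$ separates the cost of confidence under a fixed budget from its cost under an expected budget.

**Related Work.** Guarantees in expectation for weakly convex problems are due to Davis & Grimmer (2019) and Davis & Drusvyatskiy (2019). Zhang & He (2018), on whom Li et al. build, treat Bregman geometry, and Jiang et al. (2026) extend this to model-based methods. The $\varepsilon^{-2}$ rate is optimal at constant confidence (Arjevani et al., 2023; Li & Pan, 2026). Zhang et al. (2020) give the corresponding heavy-tailed rate for smooth functions.

Most high-probability results bound the average stationarity of the iterates, which does not identify a good one. They include results for heavy tails (Cutkosky & Mehta, 2021; Nguyen et al., 2023; Zhu et al., 2025). They also include the bound of Fatkhullin & He (2024), which is additive in $\log\frac1\delta$ but assumes relative smoothness and sub-Gaussian noise.

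To obtain one point, Ghadimi & Lan (2013) validate the outputs of independent runs. For smooth functions this costs $O(\varepsilon^{-2}\log\frac1\delta+\varepsilon^{-1}\delta^{-1}\log^2\frac1\delta)$, and light tails remove the factor $\delta^{-1}$. Davis & Grimmer (2019) and Madden et al. (2024) give related Euclidean procedures. We know of no earlier tight bound for a single output, even in the smooth Euclidean case.

Several of our tools are borrowed. Truncated mirror descent goes back to Nazin et al. (2019), and non-uniform block sampling appears in Dang & Lan (2015). Cutkosky et al. (2023) express function differences through gradients at random points of a segment. Our selection rule adapts the moving thresholds that Grossman & Moshkovitz (2016) use to find a biased coin. Gong & Sellke (2023) proved a squared logarithm necessary for that problem, using an adversary whose coins slowly deteriorate. Our lower bound realizes such an adversary inside a smooth function, where the algorithm has the additional option of descending.

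## 2 The High-Confidence Stationarity Problem

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_b$ be a product of closed convex sets in finite-dimensional spaces. Block $i$ has a norm $\|\cdot\|_i$ and a distance-generating function (DGF) $\phi_i$ that is 1-strongly-convex in that norm. Put $\|x\|^2=\sum_i\|x_i\|_i^2$ and $\phi(x)=\sum_i\phi_i(x_i)$, and let
$$D(u\|x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle .$$
Appendix A.1 gives our differentiability conventions, which allow the entropy.

**Assumption 1.** The objective $f:\mathcal X\to[0,\infty)$ is continuous and satisfies:

1. **Relative weak convexity:** $f+\gamma\phi$ is convex for some $\gamma>0$.
2. **Moment bound:** a call to block $i$ at $x$ returns a fresh random vector $G_i(x)$ with $\mathbb E\|G_i(x)\|_{i,*}^p\le L_i^p$, where $p\in(1,2]$ and $L_i>0$. The means $g(x)=(\mathbb EG_i(x))_i$ form a subgradient:
$$f(u)\ge f(x)+\langle g(x),u-x\rangle-\gamma D(u\|x)\qquad\forall u\in\mathcal X.\tag{1}$$

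We are given a starting point $x^{(1)}$ with $f(x^{(1)})\le F$. The *Bregman stationarity* of Zhang & He (2018), at parameter $1/(2\gamma)$, is
$$\Delta(x)=4\gamma^2\big[D(x\|\hat x)+D(\hat x\|x)\big],\qquad \hat x=\operatorname*{arg\,min}_{u\in\mathcal X}\ f(u)+2\gamma D(u\|x).$$
Throughout, $\Lambda=\sum_iL_i$ and $N=\gamma F/\varepsilon$.

### 2.1 The Guarantee in Expectation

The hypotheses of Li et al. (2021, Theorem 1) give Assumption 1 with $b=p=2$ and $(L_1,L_2)=(G_{\mathbf w},G_\theta)$. Their conclusion is $\mathbb E\Delta\le\varepsilon$ after $16\gamma F(G_{\mathbf w}^2+G_\theta^2)/\varepsilon^2$ calls. Their bound for $b$ blocks scales with $b\sum_iL_i^2$, which is at least $\Lambda^2$. That bound is stated with blockwise hypotheses, but its proof uses the joint ones above.

### 2.2 A Single Output under a Fixed Budget

We ask for one point $x$ with $\Pr[\Delta(x)>\varepsilon]\le\delta$. An algorithm has *fixed budget* $T$ if it never makes more than $T$ calls, as in the theorem of Li et al. It has *expected budget* $T$ if its mean number of calls is at most $T$ on every instance.

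## 3 High-Confidence Gradient Algorithms

Our method first produces a list of points, at least half of which are nearly stationary. It then selects one of them. Both stages use the same subroutine and the parameters
$$\sigma=\frac{\sqrt\varepsilon}{336},\quad m=\Big\lceil(\Lambda/\sigma)^{\frac p{p-1}}\Big\rceil,\quad\tau=m\sigma,\quad R=\frac{3\sqrt\varepsilon}\gamma,\quad\eta=\frac R\tau,\quad a=\sigma R=\frac{\varepsilon}{112\gamma}.$$

### 3.1 Truncated Mirror Descent in a Bregman Ball

For an anchor $x$ define
$$B_x=\{u\in\mathcal X:D(u\|x)\le\varepsilon/\gamma^2\},\qquad h_x=f+\gamma D(\cdot\|x),\qquad \operatorname{gap}(x)=f(x)-\min_{B_x}h_x .$$
The function $h_x$ is convex and the gap is nonnegative. We will see that $\Delta(x)>\varepsilon$ forces $\operatorname{gap}(x)>28a$. The gap is a difference of function values, so it can be estimated by integrating gradients along a segment.

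To draw a *truncated gradient* $\tilde g(y)$, sample block $i$ with probability $L_i/\Lambda$. Form the vector equal to $(\Lambda/L_i)G_i(y)$ in that block and zero elsewhere. Replace it by zero if its dual norm exceeds $\tau$. We use it in two routines.

**Step$(x,M)$.** Set $z_1=x$. For $t=1,\dots,M$, draw $\tilde g_t=\tilde g(z_t)$ and set
$$z_{t+1}=\operatorname*{arg\,min}_{z\in B_x}\ \eta\langle\tilde g_t,z\rangle+\eta\gamma D(z\|x)+D(z\|z_t).\tag{2}$$
Return $\frac1M\sum_{t=1}^Mz_t$.

**Coin$(x)$.** Compute $x'=\operatorname{Step}(x,m)$. Draw $y_1,\dots,y_m$ independently and uniformly from the segment $[x,x']$. Return *heads* if
$$\frac1m\sum_{t=1}^m\langle\tilde g(y_t),x-x'\rangle-\gamma D(x'\|x)>16a,\tag{3}$$
and *tails* otherwise.

A flip costs $2m$ calls, and heads is evidence that $x$ is not stationary.

### 3.2 Descent Followed by Selection

> **Algorithm 1: Block-stochastic mirror descent with selection.**
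>
> Set $\ell=\lceil\log(5/\delta)\rceil$, $K=\lceil F/a\rceil$ and $M=m\lceil\ell/K\rceil$.
> Set $n=\min\{K,8\ell\}$, $J=\lceil\log_2(2n)\rceil$ and $s=\lceil400\ell/n\rceil$.
>
> 1. For $k=1,\dots,K$, set $x^{(k+1)}=\operatorname{Step}(x^{(k)},M)$.
> 2. Sample $n$ candidates from $x^{(1)},\dots,x^{(K)}$ without replacement, and examine them in the order drawn.
> 3. To examine $x$, go through levels $j=0,\dots,J$. At level $j$, make $s2^j$ fresh flips of $\operatorname{Coin}(x)$. Discard $x$ and move on if the fraction of heads exceeds $\frac13+\frac j{3J}$.
> 4. Return the first candidate that survives every level. If there is none, or if more than $6120J^2\ell$ flips would be needed, stop and return $x^{(1)}$.

The threshold rises so that candidates are rarely discarded late. Whatever the bias of a coin, passing one level and failing the next requires a deviation of at least $1/(6J)$. This is the source of the squared logarithm.

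**Theorem 1.** *Let Assumption 1 hold, $0<\varepsilon\le\min\{\gamma F/2,\Lambda^2\}$ and $0<\delta\le\frac14$. The output $x$ of Algorithm 1 satisfies $\Delta(x)\le\varepsilon$ with probability at least $1-\delta$. The number of calls is always at most*
$$C_p\left(\frac\Lambda{\sqrt\varepsilon}\right)^{\frac p{p-1}}\left(N+\log\frac1\delta\,\log^2N\right),$$
*and its expectation is at most $C_p(\Lambda/\sqrt\varepsilon)^{\frac p{p-1}}(N+\log\frac1\delta)$. The constant $C_p$ depends only on $p$.*

The proof is in Appendix A. For $p=2$ the first term is $\gamma F\Lambda^2/\varepsilon^2$, and it dominates whenever $\log\frac1\delta\le N/\log^2N$. By comparison, validating $\log\frac1\delta$ candidates to confidence $1-\delta$ each fits this budget only when $\log\frac1\delta=O(\sqrt N)$.

### 3.3 Application to GAEA

In GAEA, $x=(\mathbf w,\theta)$. The weights $\mathbf w\in\mathbb R^d$ have the Euclidean DGF, and $\theta$ has the entropy on a product of $|E|$ simplices with $|O|$ vertices each. For an anchor $(\bar{\mathbf w},\bar\theta)$, update (2) becomes
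$$\mathbf w_{t+1}=\frac{\mathbf w_t+\mu\bar{\mathbf w}-\eta\tilde g_{t,\mathbf w}}{1+\mu},\qquad\theta_{t+1}\propto\left(\theta_t\odot\bar\theta^{\,\mu}\odot e^{-\eta\tilde g_{t,\theta}}\right)^{\frac1{1+\mu}} .$$
Here each simplex is normalized separately, and $\mu$ is the least value of at least $\eta\gamma$ that keeps the result in $B_x$. If the architecture gradients have bounded entries, Theorem 1 applies with $p=2$ and $\Lambda^2=O(G_{\mathbf w}^2+|E|)$. No factor of $\log d$ or $\log|O|$ appears, because (3) estimates a single scalar.

## 4 A Matching Lower Bound

Call $f$ *$\gamma$-smooth* if its gradient is $\gamma$-Lipschitz. The next result concerns one unconstrained block with the Euclidean DGF.

**Theorem 2.** *There are an absolute constant $c>0$ and constants $c_p>0$ with the following property. Let $p\in(1,2]$, $\gamma F\le G^2$, $0<\varepsilon\le c\gamma F$ and $0<\delta\le\frac14$. Suppose a randomized algorithm returns $x$ with $\Pr[\Delta(x)>\varepsilon]\le\delta$ for every $d$, every $\gamma$-smooth $f:\mathbb R^d\to[0,\infty)$ with $f(0)\le F$, and every unbiased gradient oracle with $p$-th moment at most $G^p$. If it has fixed budget $T$, then*
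$$T\ge c_p\left(\frac G{\sqrt\varepsilon}\right)^{\frac p{p-1}}\left(N+\log\frac1\delta\,\log^2N\right).$$
*If it has expected budget $T$, then $T\ge c_p(G/\sqrt\varepsilon)^{\frac p{p-1}}(N+\log\frac1\delta)$.*

The instance can be placed in the block with the largest $L_i$, for which $L_i\ge\Lambda/b$. So both bounds of Theorem 1 are minimax optimal in this range for any fixed number of blocks, including the two-block setting of Li et al. For $p=2$ and a fixed budget $T$ above a large constant times $\gamma FG^2/\varepsilon^2$, the best possible failure probability is
$$\exp\left(-\Theta\left(\frac{\varepsilon T}{G^2\log^2(\gamma F/\varepsilon)}\right)\right).$$

The proof, in Appendix B, uses a sequence of plateaus. Each has a hidden exit and an unknown tilt toward it, and a query gives information about at most one tilt. The adversary makes each plateau look flat at first, so the algorithm cannot pass through all of them. It then lets the apparent tilt grow slowly with the logarithm of the number of visits. In the end every plateau either looks tilted or has been visited too rarely to be trusted.

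## 5 Conclusion

The assumptions behind the in-expectation guarantee of Li et al. also give a single stationary point with nearly exponential confidence, at the same order of cost. Theorems 1 and 2 determine the trade-off between budget and confidence up to constants.

The results have limits. Algorithm 1 differs from the original iteration, needs the problem parameters, and has large constants. We keep the measure $\Delta$, which for the entropy can be small near non-stationary boundary points (Chen et al., 2024). The lower bound is Euclidean and high-dimensional, and it uses rare large gradients. We do not settle the light-tailed case or the best dependence on a growing number of blocks.

## A Optimization

This appendix proves Theorem 1.

### A.1 Preliminaries

The DGF $\phi$ is continuous on $\mathcal X$. Let $\mathcal X^\circ$ be the set of points where it has a subgradient relative to $\mathcal X$. We assume that $\mathcal X^\circ$ is convex and that $\phi$ is continuously differentiable there, relative to $\mathcal X$. For a continuously differentiable DGF, $\mathcal X^\circ=\mathcal X$. For the entropy it is the relative interior. The starting point lies in $\mathcal X^\circ$, and the oracle is needed only there.

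The iterates stay in $\mathcal X^\circ$. Indeed, $x$ strictly satisfies the constraint defining $B_x$, so (2) has a Lagrange multiplier. Its solution therefore minimizes a linear function plus a positive multiple of $\phi$ over $\mathcal X$.

By (1), $g+\gamma\nabla\phi$ is a subgradient of the convex function $f+\gamma\phi$. Integrating along a segment gives
$$f(x)-f(x')=\int_0^1\langle g(x'+t(x-x')),x-x'\rangle\,dt\qquad\forall x,x'\in\mathcal X^\circ.\tag{4}$$
Since $\|g\|_*\le\Lambda$, the function $f$ is Lipschitz. Optimality of $\hat x$ then gives $\phi(u)\ge\phi(\hat x)-C\|u-\hat x\|$ on $\mathcal X$ for some finite $C$. Hence $\hat x\in\mathcal X^\circ$, and $\Delta$ is well defined.

We use two standard facts.

- **Three-point inequality** (e.g. Zhang & He, 2018, Lemma 2.1). If $h$ is convex and $z$ minimizes $h+\gamma D(\cdot\|x)$ over $\mathcal X$, then $h(u)+\gamma D(u\|x)\ge h(z)+\gamma D(z\|x)+\gamma D(u\|z)$ for all $u\in\mathcal X$.
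- **Hoeffding's inequality.** An average of $k$ values in $[0,1]$, drawn i.i.d. or without replacement, deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2kt^2}$.

### A.2 Results

**Claim 1.** *If $\Delta(x)>\varepsilon$, then $\operatorname{gap}(x)>\varepsilon/(4\gamma)=28a$.*

*Proof.* Put $S=\Delta(x)/(4\gamma)$, so that $\gamma D(\hat x\|x)\le S$. The three-point inequality with $h=h_x$ and $u=x$ gives $h_x(x)-h_x(\hat x)\ge S$. Let $t=\min\{1,\varepsilon/(\gamma S)\}$ and $u=x+t(\hat x-x)$. Convexity of $D(\cdot\|x)$ gives $u\in B_x$. Convexity of $h_x$ gives
$$f(x)-h_x(u)\ge tS=\min\{S,\varepsilon/\gamma\}>\varepsilon/(4\gamma).\qquad\square$$

**Claim 2.** *For every $y\in\mathcal X^\circ$,*
$$\|\tilde g(y)\|_*\le\tau,\qquad\|\mathbb E\tilde g(y)-g(y)\|_*\le\sigma,\qquad\mathbb E\|\tilde g(y)\|_*^2\le\sigma\tau .$$

*Proof.* Before truncation the vector has mean $g(y)$, and its $p$-th moment is at most $\sum_i(L_i/\Lambda)\Lambda^p=\Lambda^p$. After truncation the bias is at most $\Lambda^p\tau^{1-p}$ and the second moment is at most $\Lambda^p\tau^{2-p}$. The choice of $m$ gives $\Lambda^p\le\sigma^pm^{p-1}=\sigma\tau^{p-1}$. $\square$

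**Claim 3.** *For $M\ge m$, the point $x'=\operatorname{Step}(x,M)$ lies in $B_x$. Its error $\mathcal E=h_x(x')-\min_{B_x}h_x\ge0$ satisfies*
$$\mathbb E\exp\left(\frac M{2m}\Big(\frac{\mathcal E}a-3\Big)\right)\le1.$$

*Proof.* The set $B_x$ is convex and compact, and by strong convexity its diameter is at most $2\sqrt{2\varepsilon}/\gamma\le R$. Let $u$ minimize $h_x$ on $B_x$, and put
$$r_t=\gamma\langle\nabla\phi(z_t)-\nabla\phi(x),z_t-u\rangle=\gamma\big[D(z_t\|x)+D(u\|z_t)-D(u\|x)\big].$$
The optimality condition for (2) reads
$$\eta\langle\tilde g_t,z_{t+1}-u\rangle+\eta r_{t+1}\le D(u\|z_t)-D(u\|z_{t+1})-D(z_{t+1}\|z_t).$$
Strong convexity gives $\eta\langle\tilde g_t,z_t-z_{t+1}\rangle\le D(z_{t+1}\|z_t)+\frac{\eta^2}2\|\tilde g_t\|_*^2$. Add these two inequalities and sum over $t<M$. For $t=M$, add
$$\eta\langle\tilde g_M,z_M-u\rangle\le D(u\|z_M)+\tfrac{\eta^2}2\|\tilde g_M\|_*^2 .$$
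Since $r_1=0$, we obtain
$$\sum_{t=1}^M\big[\langle\tilde g_t,z_t-u\rangle+r_t\big]\le\frac{D(u\|x)}\eta+\frac\eta2\sum_{t=1}^M\|\tilde g_t\|_*^2 .$$

By (1), $h_x(z_t)-h_x(u)\le\langle g(z_t),z_t-u\rangle+r_t$. Also $D(u\|x)/\eta\le R^2/(9\eta)=ma/9$. Convexity of $h_x$ therefore gives
$$M\mathcal E\le\frac{ma}9+\sum_{t=1}^M\zeta_t,\tag{5}$$
where
$$\zeta_t=\langle g(z_t),z_t-u\rangle+Y_t,\qquad Y_t=\langle\tilde g_t,u-z_t\rangle+\tfrac\eta2\|\tilde g_t\|_*^2 .$$

Let $\lambda=1/(2\tau R)=1/(2ma)$, and let $\mathbb E_t$ condition on the history before $\tilde g_t$ is drawn. We have $|Y_t|\le\frac32R\|\tilde g_t\|_*$. Claim 2 then gives
$$\lambda|Y_t|\le1,\qquad\lambda\,\mathbb E_tY_t^2\le\tfrac98a,\qquad\mathbb E_t\zeta_t\le\sigma R+\tfrac\eta2\sigma\tau=\tfrac32a .$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_te^{\lambda\zeta_t}\le\exp\big(\lambda\mathbb E_t\zeta_t+\lambda^2\mathbb E_tY_t^2\big)\le e^{21\lambda a/8}.$$
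Iterate this bound and apply (5), noting that $\frac{21}8+\frac19<3$. $\square$

Call $x$ *good* if $\operatorname{gap}(x)\le12a$, and *bad* if $\operatorname{gap}(x)>28a$. A point may be neither. By Claim 1 it suffices to return a point that is not bad.

**Claim 4.** *With probability at least $1-e^{-\ell}$, at least half of $x^{(1)},\dots,x^{(K)}$ are good.*

*Proof.* Let $\mathcal E_k$ be the error of the $k$-th Step. Then
$$f(x^{(k+1)})\le h_{x^{(k)}}(x^{(k+1)})=f(x^{(k)})-\operatorname{gap}(x^{(k)})+\mathcal E_k .$$
Apply Claim 3 conditionally for each $k$, and then Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\sum_{k=1}^K(\mathcal E_k/a-3)\le2m\ell/M\le2K .$$
On this event, $f\ge0$ gives $\sum_k\operatorname{gap}(x^{(k)})\le F+5Ka\le6Ka$. So at most half of the gaps exceed $12a$. $\square$

**Claim 5.** *$\operatorname{Coin}(x)$ shows heads with probability at most $\frac19$ if $x$ is good, and at least $\frac45$ if $x$ is bad.*

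*Proof.* Condition on $x'$. By (4) and Claim 2, the left side of (3) estimates
$$f(x)-h_x(x')=\operatorname{gap}(x)-\mathcal E$$
with bias at most $\sigma R=a$ and variance at most $\sigma\tau R^2/m=a^2$. By Chebyshev's inequality, its error exceeds $4a$ with probability at most $\frac19$. Since $\mathcal E\ge0$, this proves the first assertion.

Claim 3 gives $\Pr[\mathcal E>8a]\le e^{-5/2}$. For bad $x$, the left side of (3) thus exceeds $28a-8a-4a=16a$ with probability at least $1-\frac19-e^{-5/2}>\frac45$. $\square$

**Proof of Theorem 1.** Suppose the event of Claim 4 holds. Then at least $n/4$ of the sampled candidates are good, except with probability $e^{-\ell}$. This is certain if $n=K$, and it follows from Hoeffding's inequality if $n=8\ell$.

Condition on such a sample. Imagine that all $n$ candidates are examined independently, with no limit on flips. The parameters satisfy
$$s\ge50,\qquad400\ell\le ns\le408\ell,\qquad2n\le2^J<4n .$$
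We show that each of three events has probability at most $e^{-\ell}$.

*A bad candidate survives.* It must pass level $J$, whose threshold is $\frac23$. By Claim 5 and a union bound, this has probability at most
$$n\exp\big(-2s2^J(2/15)^2\big)\le8\ell e^{-28\ell}\le e^{-\ell}.$$

*Every good candidate is discarded.* All thresholds are at least $\frac13$. So a given good candidate is discarded with probability at most
$$\sum_{j\ge0}\exp\big(-2s2^j(2/9)^2\big)\le2e^{-8s/81}\le e^{-s/20}.$$
All of them are discarded with probability at most $e^{-ns/80}\le e^{-\ell}$.

*Discarded candidates use more than $ns+144J^2(2n+\ell)$ flips.* For a candidate, let $W$ be its number of flips if it is discarded, and $W=0$ otherwise. Put $y_j=s2^j/(36J^2)$.

To be discarded at level $j\ge1$, the candidate must pass level $j-1$ and fail level $j$. If its heads probability is at least the midpoint of the two thresholds, passing level $j-1$ is a deviation of at least $1/(6J)$. Otherwise, failing level $j$ is such a deviation. So this outcome has probability at most $e^{-y_j}$, and on it $W\le s2^{j+1}=72J^2y_j$. Separating the levels $j\ge1$ with $y_j>1$ from all other outcomes gives
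$$\mathbb E\exp\left(\frac{W-s}{144J^2}\right)\le e^{1/2}+\sum_{j:\,y_j>1}e^{-y_j/2}\le e^{1/2}+\sum_{i\ge0}e^{-2^i/2}<3 .$$
By independence and Markov's inequality, the event has probability at most $3^ne^{-2n-\ell}\le e^{-\ell}$.

Suppose none of the three events occurs. Then there is a first survivor, it is not bad, and it uses fewer than $s2^{J+1}\le8ns$ flips. The algorithm needs at most
$$9ns+144J^2(2n+\ell)\le3672\ell+2448J^2\ell\le6120J^2\ell$$
flips in all, so it returns this survivor. The total failure probability is at most $5e^{-\ell}\le\delta$.

*Fixed budget.* The descent stage uses $KM\le m(K+\ell)$ calls, and selection uses at most $2m\cdot6120J^2\ell$. Since $K=\lceil112N\rceil$ and $J=O(\log N)$, the first bound follows.

*Expected budget.* Each examination uses at most $8ns=O(\ell)$ flips. It therefore suffices to show that $O(1)$ candidates are examined on average. Suppose the event of Claim 4 holds and fewer than $K/4$ candidates have been examined. The next one is good with conditional probability at least $\frac14$, so it survives with probability at least $\frac18$. The mean number examined is thus at most $8+K(7/8)^{K/4}=O(1)$. The complementary event contributes at most $ne^{-\ell}=O(1)$. $\square$

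## B Lower Bound

This appendix proves Theorem 2. All norms are Euclidean, and the letters $n$ and $J$ are reused. Revealing hidden directions only on rare oracle calls follows Arjevani et al. (2023).

### B.1 Construction

Let $H_k(t)=\int_0^{\max\{t,0\}}\min\{u,k\}\,du$ and $\omega(t)=\max\{2t-1,0\}^2$. For a unit vector $v\in\mathbb R^{d_0}$ define
$$V_v(y)=H_3(\|y\|-1)-2H_1(\|y\|-1)\,\omega\big(\langle y,v\rangle/\|y\|\big),$$
with $V_v=0$ on the unit ball. For $r=\|y\|>1$, $\hat y=y/r$ and $t=\langle\hat y,v\rangle$,
$$\nabla V_v(y)=\big[H_3'(r-1)-2H_1'(r-1)\omega(t)\big]\hat y-\frac{2H_1(r-1)\omega'(t)}r\,(v-t\hat y).\tag{6}$$
The two terms are orthogonal.

Write $x=(x_1,\dots,x_n)\in(\mathbb R^{d_0})^n$, and fix unit vectors $v_1,\dots,v_n$. We say that $x$ *misses* $v_j$ if $\langle x_j,v_j\rangle\le\|x_j\|/2$. In that case $\|x_j-3v_j\|\ge1$, and the terms of $\nabla V_{v_j}(x_j)$ involving $v_j$ vanish. Define plateaus and regions by
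$$Z_j=\{x:\ x_i=3v_i\text{ for all }i<j,\ \|x_j\|\le1\},\qquad U_j=\{x:\operatorname{dist}(x,Z_j)<1\}.$$
The sets $Z_j$ are convex and at mutual distance at least 2, so the $U_j$ are disjoint.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac14]$ and to 0 on $[1,\infty)$. For tilts $\nu\in[0,1]^n$ and a constant $\kappa\in(0,1]$, put
$$\beta_j(x)=\langle x_j,v_j\rangle\,\psi\big(\operatorname{dist}^2(x,Z_j)\big),\qquad f_\nu(x)=\sum_{j=1}^nV_{v_j}(x_j)-\kappa\sum_{j=1}^n\nu_j\beta_j(x).$$
We write $f_0$ for the function with all tilts zero.

Given $\rho\in(0,\frac12]$, the oracle answers a query $x\in U_j$ with
$$\nabla f_0(x)-\frac{\kappa\xi}\rho\nabla\beta_j(x),\qquad\xi\sim\operatorname{Bernoulli}(\rho\nu_j).\tag{7}$$
Outside the regions it returns $\nabla f_0(x)$, and we set $\xi=0$. This oracle is unbiased for $\nabla f_\nu$. A call with $\xi=1$ is a *success*.

### B.2 Results

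**Claim 6.** *There is an absolute constant $C_0\ge1$, independent of $\kappa$, such that $f_\nu$ is $C_0$-smooth and*
$$f_\nu\ge-C_0n,\qquad\|\nabla f_0\|\le C_0\sqrt n,\qquad\|\nabla\beta_j\|\le C_0 .$$
*Moreover $f_\nu(0)=0$.*

*Proof.* For $r\ge1$, the first and second derivatives of $y\mapsto\langle y,v\rangle/\|y\|$ are $O(1/r)$ and $O(1/r^2)$. The functions $H_1'$, $H_3'$ and $\omega'|_{[-1,1]}$ are bounded and Lipschitz, and $H_1(r-1)\le r$. Expression (6) vanishes at $r=1$. Hence $\nabla V_v$ is bounded and Lipschitz with absolute constants. Also $V_v\ge\min(H_3-2H_1)=-1$.

The squared distance to a closed convex set has a 2-Lipschitz gradient, whose norm is twice the distance. On $U_j$ we have $|\langle x_j,v_j\rangle|\le2$. So $\beta_j$, its gradient, and the Lipschitz constant of its gradient are bounded by absolute constants. The claim follows because $f_0$ is separable and the regions are disjoint. $\square$

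**Claim 7.** *There are absolute constants $\kappa\in(0,1]$ and $c_0>0$ such that the following holds. Suppose $x$ misses $v_n$, and suppose $\nu_j=1$ if $x\in U_j$. Then $\|\nabla f_\nu(x)\|\ge c_0$.*

*Proof.* The quantities $\|\nabla V_v(y)\|$, $\|\nabla V_v(y)-\kappa v\|$ and $\|y-3v\|$ depend on $y$ only through $(r,t)$. Constants obtained by compactness are therefore independent of $d_0$ and $v$.

We first locate the zeros of (6) with $r>1$. The second term vanishes only if $t\le\frac12$ or $t=1$. If $t\le\frac12$, the first coefficient is positive. If $t=1$, it vanishes only at $r=3$. So the only zero is $3v$. The Hessian there is positive definite, with eigenvalues $1$ and $\frac43$. For $r\ge4$ the first coefficient is at least 1. By compactness there is an absolute $C_1\ge1$ with
$$\min\{1,\|y-3v\|\}\le C_1\|\nabla V_v(y)\|\qquad\text{whenever }\|y\|\ge\tfrac54.\tag{8}$$

Set $\kappa=1/(8C_0C_1)$. We next check that $\nabla V_v(y)-\kappa v\ne0$ for $\|y\|\le\frac54$. This is clear for $r\le1$. For $r>1$, the component orthogonal to $\hat y$ vanishes only if $t=\pm1$. The radial component is then $\mp(r-1+\kappa)\ne0$. By compactness, $\|\nabla V_v(y)-\kappa v\|\ge c_1$ on this ball for an absolute $c_1>0$.

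If $\|\nabla f_0(x)\|\ge1/(4C_1)$, then $\|\nabla f_\nu(x)\|\ge1/(4C_1)-\kappa C_0=1/(8C_1)$.

Otherwise, (8) gives
$$\sum_{i:\,\|x_i\|\ge5/4}\|x_i-3v_i\|^2<\tfrac1{16}.$$
Since $x$ misses $v_n$, this forces $\|x_n\|<\frac54$. Let $j$ be the first index with $\|x_j\|<\frac54$. Then $\operatorname{dist}^2(x,Z_j)<\frac18$. Hence $x\in U_j$, $\nu_j=1$, and the cutoff in $\beta_j$ equals 1 near $x$. The $j$-th component of $\nabla f_\nu(x)$ is thus $\nabla V_{v_j}(x_j)-\kappa v_j$, which has norm at least $c_1$. Take $c_0=\min\{c_1,1/(8C_1)\}$. $\square$

From now on, for an algorithm making at most $T$ calls, take $d_0=24n(T+1)$. Draw $v_1,\dots,v_n$ independently and uniformly from the standard basis of $\mathbb R^{d_0}$. At any time, let $A$ be the number of regions in which a success has occurred.

**Claim 8.** *Suppose queries are answered as in (7), except that the success probability inside the regions may be any function of the region indices of the current and earlier queries. With probability at least $\frac78$, the output misses $v_j$ for every $j$ larger than the final value of $A$.*

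*Proof.* Treat the output as one more query. Call a query *lucky* if it fails to miss some $v_j$ with $j>A$.

A query that is not lucky lies in no $U_j$ with $j>A+1$. So until the first lucky query, the regions with a success are exactly $U_1,\dots,U_A$. For such a query, its region and $\nabla f_0$ can be computed from $v_1,\dots,v_A$. The answer requires $v_{A+1}$ only on a success in $U_{A+1}$, and then $A$ increases by one.

Consider a simulation that always computes answers in this way. It ignores the regions beyond $U_{A+1}$ and the $\omega$-terms with $j>A$, and it reads $v_{A+1}$ only when $A$ increases. It can be coupled with the real run so that their queries agree up to and including the first lucky one.

In the simulation, the unread vectors are uniform and independent of the current query. At most three basis vectors $v$ satisfy $\langle x_j,v\rangle>\|x_j\|/2$. A lucky query therefore occurs with probability at most $3n(T+1)/d_0=\frac18$. $\square$

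**Claim 9.** *Let $n=2^J$ with $J\ge1$. For every algorithm with fixed budget $T\ge1$ there is a $\nu$ for which its output $x$ satisfies*
$$\Pr\big[\|\nabla f_\nu(x)\|\ge c_0\big]\ge\tfrac12(J+1)^{-2n}\exp(-144\rho T/J^2).$$

*Proof.* We may assume that exactly $T$ calls are made. An outcome consists of the vectors $v_j$, the algorithm's seed, and the bits $\xi_1,\dots,\xi_T$. It determines the whole run without reference to $\nu$. Let $P_\nu$ be its law under (7).

*A reference law.* For $t\le T$, let $k(t)$ be the least integer $k\ge0$ with $t\le2^{k-J}T$. Under the law $Q$, the $t$-th visit to any given region has *level* $k(t)$ and succeeds with probability $\rho\,(k(t)/J)^2$.

Under $Q$, a region with a success has been visited more than $T/n$ times. Hence $A<n$. By Claim 8, the output misses $v_n$ with $Q$-probability at least $\frac78$.

*Assigning an instance to each outcome.* Let $t_j$ be the total number of visits to $U_j$. Put $k_j=J$ if the output lies in $U_j$, and $k_j=k(t_j)$ otherwise. Assign the tilts $\nu_j=(k_j/J)^2$.

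Let $E_\nu$ be the set of outcomes that are assigned $\nu$, have an output missing $v_n$, and have a bit sequence that is possible under $Q$. There are at most $(J+1)^n$ assignments, so some $\nu$ has
$$Q(E_\nu)\ge\tfrac78(J+1)^{-n}.$$
Fix this $\nu$. By Claim 7, $\|\nabla f_\nu(x)\|\ge c_0$ on $E_\nu$.

*Comparing the laws.* Let $Q_t$ and $P_t$ be the conditional laws of $\xi_t$ under $Q$ and $P_\nu$. Define $\chi_t^2$ by $1+\chi_t^2=\sum_\xi Q_t(\xi)^2/P_t(\xi)$, with $0/0=0$. On $E_\nu$, each visit to $U_j$ has some level $l\le k=k_j$. If $k=0$, or if the query lies in no region, then $\chi_t^2=0$. Otherwise, since $\rho\le\frac12$,
$$\chi_t^2=\frac{\rho\,(k^2-l^2)^2}{J^2k^2\,(1-\rho k^2/J^2)}\le\frac{8\rho(k-l)^2}{J^2}.$$
At most $2^{l-J}T$ visits to $U_j$ have level $l$, and $\sum_{i\ge0}i^22^{-i}=6$. So $U_j$ contributes at most $48\rho\,2^{k_j-J}T/J^2$ to $\sum_t\chi_t^2$.

For the region containing the output, $2^{k_j-J}T=T$. For any other region with $k_j\ge1$, we have $2^{k_j-J}T<2t_j$. Since $\sum_jt_j\le T$,
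$$\sum_{t=1}^T\chi_t^2\le144\rho T/J^2\qquad\text{on }E_\nu .$$

Fix the vectors and the seed. The products
$$\prod_{t=1}^T\frac{Q_t(\xi_t)^2}{P_t(\xi_t)(1+\chi_t^2)}$$
sum to at most one over the bit sequences in $E_\nu$, because each factor is a conditional probability mass function. It follows that
$$\int_{E_\nu}(dQ/dP_\nu)^2\,dP_\nu\le e^{144\rho T/J^2}.$$
Cauchy–Schwarz gives $Q(E_\nu)^2\le P_\nu(E_\nu)\,e^{144\rho T/J^2}$, which proves the claim. $\square$

**Proof of Theorem 2.** Set
$$\alpha=\frac{2\sqrt\varepsilon}{c_0},\qquad n_0=\left\lfloor\frac{\gamma F}{4C_0^2\alpha^2}\right\rfloor,\qquad\rho=\left(\frac{2C_0\alpha}G\right)^{\frac p{p-1}} .$$
If $c$ is small enough, then $n_0\ge4$, $n_0=\Theta(N)$ and $\rho\le\frac12$. For $n\le n_0$ define
$$f(x)=\frac{C_0\alpha^2}\gamma\left[f_\nu\Big(\frac{\gamma x}{C_0\alpha}\Big)+C_0n\right].$$
Its oracle is $\alpha$ times that of $f_\nu$ at the rescaled point. By Claim 6, $f$ is nonnegative and $\gamma$-smooth, and $f(0)\le F$. The $L^p$ norm of an answer is at most
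$$\alpha C_0\sqrt n+\alpha C_0\rho^{\frac1p-1}\le\tfrac12\sqrt{\gamma F}+\tfrac12G\le G .$$
So the instance is admissible.

We have $\nabla f(\hat x)=2\gamma(x-\hat x)$, and hence
$$\|\nabla f(x)\|\le3\gamma\|x-\hat x\|=\tfrac32\sqrt{\Delta(x)} .$$
If $\|\nabla f_\nu\|\ge c_0$ at the rescaled output, then $\|\nabla f(x)\|\ge2\sqrt\varepsilon$, so $\Delta(x)>\varepsilon$. This event must therefore have probability at most $\delta$, also after averaging over the $v_j$.

*Fixed budget.* First take $n=n_0$ and all tilts equal to 1. If $\rho T\le n_0/4$, Markov's inequality gives $\Pr[A=n]\le\frac14$. By Claims 7 and 8, the algorithm then fails with probability at least $\frac58$. Therefore
$$\rho T>n_0/4.\tag{9}$$
Next take $J=\lfloor\frac12\log_2n_0\rfloor$ and $n=2^J\le\sqrt{n_0}$. Claim 9 gives
$$J^2\log\frac1\delta\le144\rho T+J^2\big(2n\log(J+1)+\log2\big).$$
The last term is $O(n_0)$, which is $O(\rho T)$ by (9). Since $J=\Theta(\log N)$, we obtain $\rho T=\Omega(N+\log\frac1\delta\log^2N)$.

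*Expected budget.* Stop the algorithm if it attempts more than $T'=\lfloor8T\rfloor$ calls, which happens with probability at most $\frac18$. Choose $d_0$ for the budget $T'$. If $\rho T'\le n_0/4$, the argument for (9) shows that the original algorithm fails with probability at least $\frac58-\frac18>\delta$. So $\rho T'>n_0/4$.

Now set all tilts to 0, so that no call succeeds. With probability at least $\frac34$, the algorithm halts within $T'$ calls and its output misses $v_n$. When all tilts are 1, these same outcomes have probability at least
$$\tfrac34(1-\rho)^{T'}\ge\tfrac34e^{-2\rho T'},$$
and by Claim 7 they are failures. Hence $2\rho T'\ge\log\frac3{4\delta}$. Together the two bounds give $\rho T=\Omega(N+\log\frac1\delta)$.

Substituting the value of $\rho$ proves both assertions. $\square$
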